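# Gradient Ascent Learns Label-noise Robust Logistic Regression with Unknown Flipping Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label-noise robust logistic regression (rLR) fits a classifier and its label flipping probabilities by maximising a non-concave likelihood. We prove that this joint optimisation finds the true model. For Gaussian inputs, projected gradient ascent converges linearly from every bounded starting point that improves on a constant predictor by a fixed margin. Its limit has excess error $O(m/n)$ on the *true* labels, given $n$ noisy examples in dimension $m$. The same holds for every isotropic log-concave distribution in high dimension, for all but an exponentially small fraction of true directions. All bounds are polynomial in the size of the weights. The proof shows that the gradient contains a direction reproducing the sign pattern of the residual. A two-dimensional example shows that some assumption on the inputs is necessary.

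**Keywords:** label noise, logistic regression, non-concave likelihood, global convergence, generalisation error.

## 1 Introduction

A classifier trained on mislabelled data is judged on labels that it has never seen. One response is to treat the true label as a latent variable and to model how it is flipped. With a logistic model for the true label this gives rLR [2, 10, 17]. Bootkrajang and Kabán [3] interpreted its gradient as a re-weighting of the examples, taking the flipping probabilities as known. They also bounded its loss on the noisy labels, and left the true labels for future work.

The case of known flipping probabilities is now well understood. There are unbiased convex surrogates [21]. Song et al. [24] proved that the likelihood itself has, with high probability, a unique stationary point in a ball. Related results hold for a known link function [19], and for a fixed sigmoid loss under Massart noise [7].

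Much less is known when the flipping probabilities are learned. Duan et al. [8] characterised when the model is identifiable, but this concerns only global maximisers. The joint likelihood is optimised in practice by local methods [2, 26]. Guarantees are available for other procedures, such as nonparametric estimation of the noise [1, 23] and isotonic estimation of the link [12]. To our knowledge, no global convergence guarantee has been given for learning the weights and flipping probabilities of rLR together, even with Gaussian inputs.

We supply one here. Theorem 1 shows that the population likelihood has no non-trivial spurious stationary point for a single continuous feature, for elliptical inputs, or for two Gaussian classes. Theorem 2, our main result, proves global convergence in polynomial time from $O(m)$ examples and bounds the error on the true labels. It needs no clean examples, no anchor points, no restarts and no constraint on the weights during training. Section 4 shows that learning the flipping probabilities can create bad local maxima for other inputs. Thus the distribution-free argument used for known probabilities cannot be extended to this problem.

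## 2 Robust Logistic Regression

We observe $n$ independent copies of $(x,\tilde y)\in\mathbb R^m\times\{0,1\}$. The true label satisfies $P(y=1\mid x)=\sigma(v)$, where $v=w_*^Tx+\beta_*$, $w_*\ne0$ and $\sigma(v)=1/(1+e^{-v})$. Given $y$, the observed label is independent of $x$, with $\gamma_{jk}=P(\tilde y=k\mid y=j)$. We write $a_*=\gamma_{01}$ and $b_*=\gamma_{11}$, and assume $c_*:=b_*-a_*>0$. Hence
$$p_*:=P(\tilde y=1\mid x)=a_*+c_*\sigma(v).$$

For a candidate $\theta=(w,\beta,a,b)$, put $u=w^Tx+\beta$, $c=b-a$ and $p(u)=a+c\,\sigma(u)$. The log-likelihood and its expectation are
$$L_n(\theta)=\frac1n\sum_{i=1}^n\big[\tilde y_i\log p(u_i)+(1-\tilde y_i)\log(1-p(u_i))\big],\qquad L=\mathbb E L_n .$$
Let $L_n^0$ and $L^0$ be the best values attained by a constant prediction.

The parameter set is $\Theta=\mathbb R^{m+1}\times[\nu,1-\nu]^2$, where $0<\nu<1/2$, and we assume $\theta_*\in\Theta$. This can always be arranged by flipping each observed label once more with probability $\nu$, so one-sided noise and clean labels are covered. We write $\Theta_R$ for the part of $\Theta$ where $|(w,\beta)|\le R$. The algorithm is
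$$\theta^{j+1}=\Pi_\Theta\big(\theta^j+\eta\nabla L_n(\theta^j)\big),\tag{1}$$
where the projection merely clips $a$ and $b$. The mirror image $\theta^\dagger=(-w,-\beta,b,a)$ has the same likelihood as $\theta$, and mirroring commutes with (1). We report the version with $a<b$.

Let $V=p(1-p)$. For a direction $\dot\theta=(\dot w,\dot\beta,\dot a,\dot b)$, with $\dot u=\dot w^Tx+\dot\beta$, we have
$$\langle\nabla L(\theta),\dot\theta\rangle=\mathbb E\Big[\frac{p_*-p(u)}{V(u)}\,\dot p\Big],\qquad \dot p=\dot a(1-\sigma(u))+\dot b\,\sigma(u)+c\,\sigma'(u)\dot u.\tag{2}$$
The two weighting coefficients of [3] combine here into one weight $c\,\omega(u)$ on the residual, where
$$\omega(u)=\frac{\sigma'(u)}{V(u)}=\frac{e^u}{(a+be^u)(1-a+(1-b)e^u)}.\tag{3}$$
This weight is log-concave in $u$, a fact that we will need.

A direction is *feasible* if a short step along it stays in $\Theta$. Let $\chi(\theta)$ be the supremum of (2) over feasible directions of norm at most one. We call $\theta$ *stationary* if $\chi(\theta)=0$.

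## 3 Results

### 3.1 Why the gradient cannot vanish at a wrong model

Suppose for a moment that $w$ is parallel to $w_*$. As a function of $u$, the true probability then has the form
$$g(u)=A+(B-A)\,\sigma(\lambda u+\kappa),\qquad A,B\in[\nu,1-\nu].\tag{4}$$
Without rotating $w$, the model can move along $\dot\theta_\xi=(\xi_4w/c,\ (\xi_3+\xi_4\beta)/c,\ \xi_1,\ \xi_2)$ for $\xi\in\mathbb R^4$. The corresponding $\dot p$ is
$$h_\xi(u)=\xi_1(1-\sigma(u))+\xi_2\,\sigma(u)+(\xi_3+\xi_4u)\,\sigma'(u).$$
It is useful to note that
$$h_\xi/\sigma'=\xi_1(1+e^{-u})+\xi_2(1+e^u)+\xi_3+\xi_4u.\tag{5}$$

We show that these four degrees of freedom suffice to follow the sign of $g-p$. Pairing zero counts for a family and for its tangent space is a classical device in uniform approximation [4]. The first count below is closely related to the identifiability result of [8].

**Lemma 1.** *Let $\theta\in\Theta$ have $a<b$, and let $g$ be of the form (4). There is a unit vector $\xi$ such that $\dot\theta_\xi$ is feasible and $(g-p)h_\xi\ge0$ on $\mathbb R$.*

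*Proof.* The feasible unit vectors $\xi$ form a compact set, so the conclusion passes to limits in $g$. We may therefore assume that $A\neq B$ lie in $(\nu,1-\nu)$ and that $|\lambda|\notin\{0,1\}$. By mirroring $g$, we may take $\lambda>0$.

If $B<A$, then $g'-p'$ has no zero. If $B>A$, its zeros solve $\cosh((\lambda u+\kappa)/2)=k\cosh(u/2)$ for a constant $k>0$. The difference of the two sides is a sum of four exponentials. Ordered by exponent, their coefficients change sign twice, so Descartes' rule of signs allows at most two real zeros. By Rolle's theorem, $g-p$ has at most three zeros.

If $g-p$ changes sign at $u_1,\dots,u_l$ with $l\le2$, take $\prod_i(\sigma(u)-\sigma(u_i))$. This is of the form $h_\xi$, because $\sigma^2=\sigma-\sigma'$.

If $l=3$, choose $\xi\ne0$ with $h_\xi(u_i)=0$ for each $i$. The second derivative of (5) is $\xi_1e^{-u}+\xi_2e^u$. It either vanishes identically or has at most one zero, which is simple. Thus $h_\xi$ has at most three zeros counted with multiplicity, and it changes sign exactly at the $u_i$.

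In both cases, normalise $\xi$ and choose its sign so that $(g-p)h_\xi\ge0$. If $a=\nu$, then $g-p\to A-a>0$ at $-\infty$, so $\xi_1=h_\xi(-\infty)\ge0$. Similarly, $b=1-\nu$ gives $\xi_2\le0$. No other constraint can be active when $a<b$, so $\dot\theta_\xi$ is feasible. □

**Theorem 1.** *Let $x$ have a density and finite second moments. Assume that (i) $m=1$, or (ii) $x$ is elliptically distributed, or (iii) the two true classes are Gaussian with a common covariance. Then $\theta_*$ and $\theta_*^\dagger$ are the only stationary points of $L$ with $w\ne0$ and $a\ne b$.*

*Proof.* Both are stationary by (2). Let $\theta$ be stationary with $w\neq0$ and $a<b$. If $\mathbb E[p_*\mid u]=g(u)$ has the form (4), then Lemma 1 and (2) give $(g-p)h_\xi=0$ almost surely. Both factors are analytic and $h_\xi\not\equiv0$, so $g\equiv p$. Letting $u\to\pm\infty$ gives $\{a,b\}=\{A,B\}$. In case (i) it follows that $(a,b)=(a_*,b_*)$ and then $u=v$.

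In case (ii), $\mathbb E[v\mid u]$ is affine in $u$, which is the linearity condition of [15]. Take $\dot u=v-\mathbb E[v\mid u]$ and $\dot a=\dot b=0$. Then (2) equals $c\,\mathbb E[\omega(u)\operatorname{Cov}(p_*,v\mid u)]$. Since $p_*$ is strictly increasing in $v$, this vanishes only if $v=\mathbb E[v\mid u]$. The first paragraph now applies.

In case (iii), $u$ is Gaussian in each class with a common variance. Hence $P(y=1\mid u)$ is logistic in $u$, and the first paragraph gives $(a,b)=(a_*,b_*)$. With $\dot u=v-u$ and $\dot a=\dot b=0$, expression (2) becomes
$$c^2\,\mathbb E\big[\omega(u)(\sigma(v)-\sigma(u))(v-u)\big].\tag{6}$$
This vanishes only if $u=v$. □

### 3.2 The likelihood under log-concave inputs

Theorem 1 does not exclude very flat regions, or trajectories along which the weights diverge. We now deal with both.

For the rest of Section 3, $m\ge2$ and $x$ is log-concave and isotropic, meaning that it has mean zero and identity covariance. We use two standard facts [5, 16]. One-dimensional marginals have density at most $1$ and fourth moment at most $C$. Two-dimensional marginals have density at most $Ce^{-|\cdot|/C}$. Here and below, $C$ is an absolute constant that may change between occurrences.

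Fix $M\ge10$ such that
$$|(w_*,\beta_*)|\le M,\qquad \nu\ge1/M,\qquad L(\theta_*)\ge L^0+2/M.\tag{7}$$
The last condition says that the mutual information of $x$ and $\tilde y$ is at least $2/M$.

We write $X\lesssim Y$ for $X\le M^CY$. A quantity is *small* if it is at most $M^{-C}$ for a sufficiently large $C$. A *window* is an interval, of length $\gtrsim1$ and at most $1$, on which $\sigma'\gtrsim1$. The exponents in a conclusion depend only on those in the hypotheses.

**Lemma 2.** *Let $I$ be a window.*

*(a) For each unit vector $\xi$, there is a window $J\subseteq I$ on which $|h_\xi|\gtrsim1$.*

*(b) Let $c\gtrsim1$, and let $g$ be as in (4) with $A<B$ and $0<\lambda\lesssim1$. If $\int_I|g-p|\le\delta$ and $\delta$ is small, then $|A-a|+|B-b|+|\lambda-1|+|\kappa|\lesssim\delta^{1/5}$.*

*Proof.* Let $u_0$ be the left endpoint of $I$. Taylor's theorem and the equivalence of norms on cubic polynomials give, for $0<s\le|I|$,
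$$\max_{0\le j\le3}|f^{(j)}(u_0)|\le C\Big(s^{-4}\int_I|f|+s\sup_I|f^{(4)}|\Big).\tag{8}$$

(a) Let $f$ be the function (5). On $I$ we have $e^{|u|}\le1/\sigma'\lesssim1$, so $|f^{(4)}|\lesssim1$. The identities $f''+f'''=2\xi_2e^u$ and $f''-f'''=2\xi_1e^{-u}$ recover $\xi_2$ and $\xi_1$, after which $f'$ and $f$ recover $\xi_4$ and $\xi_3$. So the left side of (8) is $\gtrsim1$. Taking $s=M^{-C}$ with $C$ large gives $\int_I|f|\gtrsim1$, and hence $\sup_I|h_\xi|\gtrsim1$. Since $h_\xi$ is $C$-Lipschitz, the claim follows.

(b) Apply (8) to $g-p$ with $s=\delta^{1/5}$. The derivatives of $g$ and $p$ of orders $0$ to $3$ at $u_0$ differ by $\lesssim\delta^{1/5}$. With $k=\lambda/(B-A)$ we have $g'=k(g-A)(B-g)$, and therefore
$$k=-\frac{(g''/g')'}{2g'},\qquad A+B=2g+\frac{g''}{kg'},\qquad (B-A)^2=(A+B-2g)^2+\frac{4g'}k .$$
Applied to $p$, the same formulae return $1/c$, $a+b$ and $c^2$. The quantities $p'(u_0)$, $1/c$ and $c^2$ all lie between $M^{-C}$ and $M^C$. Hence $A$, $B$ and $\lambda=k(B-A)$ are within $M^C\delta^{1/5}$ of $a$, $b$ and $1$. Finally,
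$$\lambda u_0+\kappa=\log\frac{g(u_0)-A}{B-g(u_0)},\qquad u_0=\log\frac{p(u_0)-a}{b-p(u_0)}.$$
Both $p(u_0)-a$ and $b-p(u_0)$ are at least $p'(u_0)\gtrsim1$, which bounds $\kappa$. □

We next compare the inputs with a distribution whose signal coordinate is Gaussian. A similar use of two-dimensional projections appears in [6]. Write $w_*=re_*$ with $r>0$ and $|e_*|=1$, and define
$$\Delta=\Delta(e_*)=\sup_{e\perp e_*,\ |e|=1}W_2\big(\operatorname{law}(e_*^Tx,e^Tx),\ N(0,1)\otimes\operatorname{law}(e^Tx)\big),$$
where $W_2$ is the Wasserstein distance. For Gaussian inputs $\Delta=0$.

Given $\theta$, write $w=\alpha e_*+\rho e$, where $\rho\ge0$ and $e\perp e_*$ is a unit vector. Put
$$t=e_*^Tx,\qquad z=e^Tx,\qquad S=\rho z+\beta,\qquad G(t)=a_*+c_*\sigma(rt+\beta_*).$$
Then $u=\alpha t+S$ and $p_*=G(t)$. A bar, as in $\bar{\mathbb E}$, $\bar L$ and $\bar L^0$, means that $t$ is replaced by a standard Gaussian independent of $z$. We denote its density by $\phi$. Coupling and the Cauchy–Schwarz inequality give
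$$|\mathbb Ef(t,z)-\bar{\mathbb E}f(t,z)|\lesssim\Delta\quad\text{whenever}\quad|\nabla f|\lesssim(1+|t|+|z|)^2.\tag{9}$$

**Lemma 3.** *Let $\theta\in\Theta$ satisfy $a<b$ and $\bar L(\theta)\ge\bar L^0+1/(4M)$. Then $c\gtrsim1$, $\alpha\gtrsim1$ and $|(w,\beta)|\lesssim\alpha$. Define*
$$q(s)=\int\sigma'(u)\,\phi\Big(\frac{u-s}\alpha\Big)du,\qquad q_0=\tfrac12\mathbb Eq(S),\qquad \mathcal G=\{s:q(s)\ge q_0\}.$$
*Then $\mathcal G$ is an interval and $P(S\in\mathcal G)\ge q_0\gtrsim1$. For each $s\in\mathcal G$, there is a window on which $\phi((u-s)/\alpha)\gtrsim1$.*

*Proof.* Let $\bar G=\bar{\mathbb E}G$. The integrand of $\bar L$ is $(G-\bar G)\operatorname{logit}p$ plus $\bar G\log p+(1-\bar G)\log(1-p)$, and the latter is at most $\bar L^0$. Thus
$$\frac1{4M}\le\bar{\mathbb E}\operatorname{Cov}\big(G(t),\operatorname{logit}p(\alpha t+S)\mid S\big).$$
Since $G$ and $p$ are increasing, $\alpha>0$. The derivative of $\operatorname{logit}p(\alpha t+S)$ in $t$ is $c\alpha\omega\le2Mc\alpha\sigma'$. The Gaussian inequality $\mathbb E|f-\mathbb Ef|\le2\mathbb E|f'|$ therefore bounds the right side by $4Mc\,\mathbb Eq(S)$. As $c\le1$ and $q\le\min(1,\alpha)$, we get $c,q_0,\alpha\gtrsim1$ and $P(S\in\mathcal G)\ge q_0$. The function $q$ is a convolution of log-concave functions, so $\mathcal G$ is an interval.

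Let $s\in\mathcal G$. The range $|u|>\log(4/q_0)$ contributes at most $q_0/2$ to $q(s)$. So some $u_0$ with $|u_0|\le\log(4/q_0)$ has $\phi((u_0-s)/\alpha)\ge q_0/2$. The interval $[u_0,u_0+\min(1,\alpha)]$ is the required window, because $\phi(t+h)\ge\phi(t)^2/C$ for $|h|\le1$.

The choice of $u_0$ also shows $|s|\lesssim\alpha$. Since $z$ has density at most $1$, we obtain $\rho q_0\le|\mathcal G|\lesssim\alpha$. By Chebyshev's inequality, some $z$ with $|z|\le2/\sqrt{q_0}$ has $\rho z+\beta\in\mathcal G$. Hence $|\beta|\lesssim\alpha$. □

Call $\theta$ *informative* if $a<b$ and $L(\theta)\ge L^0+1/(2M)$. By (9), Lemma 3 applies to every informative $\theta$ with $|(w,\beta)|\lesssim1$, provided $\Delta$ is small. The next lemma shows that the likelihood pushes overconfident weights back.

**Lemma 4.** *There is a radius $R$ with $M\le R\lesssim1$ such that the following holds when $\Delta$ is small. Every informative $\theta$ with $R\le|(w,\beta)|\le2R$ satisfies $\langle\nabla L(\theta),(w,\beta,0,0)\rangle\le-M^{-C}$.*

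*Proof.* First let $\theta$ be any point as in Lemma 3. The barred version of the radial derivative is
$$\bar D=\frac c\alpha\,\mathbb E\int\Big(G\Big(\frac{u-S}\alpha\Big)-p(u)\Big)\omega(u)\,u\,\phi\Big(\frac{u-S}\alpha\Big)du.$$
The function $G$ is $M$-Lipschitz and $\int\omega u^2\,du\lesssim1$. So replacing $(u-S)/\alpha$ by $-S/\alpha$ in both places changes $\bar D$ by $\lesssim\alpha^{-2}$.

For a constant $g_0\in[0,1]$, the function $\psi(p)=g_0/p-(1-g_0)/(1-p)$ has $\psi'\le-1$. Hence
$$\int(g_0-p)\,\omega\,u\,du=\int_0^\infty\big[\psi(p(u))-\psi(p(-u))\big]\sigma'u\,du\le-c\int_0^\infty(2\sigma-1)\sigma'u\,du=-\frac c2 .$$
Also $|\phi(S/\alpha)-q(S)|\le C/\alpha$. Together these give $\alpha\bar D\le-c^2q_0+M^C/\alpha$.

By Lemma 3, we can fix $R=M^C$ so that $|(w,\beta)|\ge R$ forces $\alpha\bar D\le-c^2q_0/2$. For $|(w,\beta)|\le2R$ this yields $\bar D\le-c^2q_0/(4R)$. With $R$ now fixed and $\Delta$ small, (9) transfers both the hypothesis and the conclusion. □

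**Lemma 5.** *Let $\theta\in\Theta_{2R}$ be informative, and let $\chi(\theta)+\Delta\le\varepsilon$ with $\varepsilon$ small. Then $|\theta-\theta_*|\lesssim\varepsilon^{1/10}$.*

*Proof.* We first show that $w$ is almost parallel to $w_*$, whatever the values of $a$ and $b$. For standard Gaussian $t$ and $u=\alpha t+s$, let
$$H(s)=\mathbb E_t[(G(t)-p(u))\omega(u)],\qquad Z(s)=\mathbb E_t\,\omega(u),\qquad F=H/Z.$$
Use the directions $\dot u=\pm1$ and $\dot u=\pm S$ in (2), with $\dot a=\dot b=0$. Together with (9), they give
$$|\mathbb EH(S)|+|\mathbb E[H(S)S]|\lesssim\varepsilon.\tag{10}$$

Let $\mathbb E_s$ denote expectation after re-weighting the law of $t$ by $\omega(\alpha t+s)/Z(s)$. Then $F(s)=\mathbb E_sG(t)-\mathbb E_sp(u)$. Differentiate the first term with $t$ as the variable of integration, and the second with $u$. This gives
$$F'(s)=\operatorname{Cov}_s\big(G(t),(\log\omega)'(u)\big)-\alpha^{-2}\operatorname{Cov}_s(p(u),u).$$
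The first covariance is non-positive because $\omega$ is log-concave, and the second is positive. So $F$ is decreasing. For $s\in\mathcal G$, the re-weighted density of $u$ is $\gtrsim1$ on a window, and $p'\gtrsim1$ there. Thus $-F'\gtrsim1$ on $\mathcal G$. Moreover $Z\lesssim1$ everywhere, and $Z\ge4q/\alpha\gtrsim1$ on $\mathcal G$.

Let $S'=\rho z'+\beta$ be an independent copy of $S$. By (10),
$$\mathbb E\big[Z(S)Z(S')(F(S')-F(S))(S-S')\big]=2\,\mathbb EH\,\mathbb E[ZS]-2\,\mathbb E[HS]\,\mathbb EZ\lesssim\varepsilon.$$
The integrand on the left is non-negative. It is $\gtrsim\rho^2$ when $S,S'\in\mathcal G$ and $|z-z'|>q_0^2/4$, and this event has probability at least $q_0^2/2$. Hence $\rho\lesssim\sqrt\varepsilon$.

It remains to identify the four scalar parameters. Since $|q'|\le1$, we have $q(\beta)\ge2q_0-\rho\ge q_0$, so $\beta\in\mathcal G$. The function $g(u)=G((u-\beta)/\alpha)$ has the form (4), with
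$$(A,B)=(a_*,b_*),\qquad\lambda=r/\alpha,\qquad\kappa=\beta_*-\lambda\beta.$$
Take $\xi$ from Lemma 1, and note that $|\dot\theta_\xi|\lesssim1$. Apply (2) in this direction, use (9), and replace $S$ by $\beta$ at a cost $\lesssim\rho$. We obtain
$$\int\frac{|g-p|\,|h_\xi|}{V}\,\frac1\alpha\,\phi\Big(\frac{u-\beta}\alpha\Big)du\lesssim\sqrt\varepsilon .$$
Lemmas 3 and 2(a) now give a window $J$ with $\int_J|g-p|\lesssim\sqrt\varepsilon$. By Lemma 2(b), each of $|a-a_*|$, $|b-b_*|$, $|\alpha-r|$ and $|\beta-\beta_*|$ is $\lesssim\varepsilon^{1/10}$. □

**Lemma 6.** *If $\Delta$ is small, there is $\mu\gtrsim1$, with $\mu\le c_*/2$, such that $-\nabla^2L\succeq2\mu I$ on $\mathcal B=\{\theta\in\Theta:|\theta-\theta_*|\le\mu\}$.*

*Proof.* By (7), Lemma 3 applies to $\theta_*$. So $r,c_*\gtrsim1$, and the barred density of $v$ is $\gtrsim1$ on a window.

For a unit direction $\dot\theta$ we have $-\nabla^2L(\theta_*)[\dot\theta,\dot\theta]=\mathbb E[\dot p^2/V]\ge4\,\mathbb E\dot p^2$. Write $\dot w=\dot\alpha e_*+\dot\rho e$. Then
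$$\dot p=h_\xi(v)+c_*\dot\rho\,\sigma'(v)z,\qquad \xi=\big(\dot a,\ \dot b,\ c_*(\dot\beta-\dot\alpha\beta_*/r),\ c_*\dot\alpha/r\big).$$
The two terms are orthogonal under $\bar{\mathbb E}$. Lemma 2(a) gives $\bar{\mathbb E}\dot p^2\gtrsim|\xi|^2+\dot\rho^2\gtrsim1$, and (9) gives $\mathbb E\dot p^2\gtrsim1$. The third derivatives of $L$ along unit directions are $\lesssim1$ on $\Theta$, which extends the bound to a ball. □

We also need to know that $\Delta$ is usually small. This is an auxiliary fact of the type established by Hall and Li [9] and Klartag [13], and we claim no novelty for it. We prove the form that we use, which is uniform in the second direction.

**Lemma 7.** *We have $\Delta(e_*)\le Cm^{-1/C}$ for all $e_*$ outside a subset of the unit sphere of uniform measure at most $2\exp(-m^{2/3}/C)$.*

*Proof.* Since $\Delta\le C$, we may assume that $m$ is large. By approximation in $W_2$, we may assume that the density is compactly supported and smooth on its support. We use two published results.

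First, $\operatorname{Var}f(x)\le C\log m\,\mathbb E|\nabla f(x)|^2$ for smooth $f$ [14]. Second, $x$ has the law of a Wiener functional $X$ whose Malliavin derivative satisfies $\mathbb E\|DX\|_{\rm op}^4\le C(\log m)^{24}$ [20, Theorem 1.4].

Let $P_s$ be the Ornstein–Uhlenbeck semigroup, and put $\tau=\int_0^\infty e^{-s}(P_sDX)(DX)^*ds$. Gaussian integration by parts [22] gives $\mathbb E[xf(x)]=\mathbb E[\tau\nabla f(x)]$. Set $N=\tau-I$. Both $\mathbb E\|\tau\|_{\rm op}^2$ and $\mathbb E\|N\|_{\rm op}^2$ are at most $K^2$, where $K=C(\log m)^{12}$.

Let $f_w=e^{iw^Tx}$, $\Phi(w)=\mathbb Ef_w$ and $B_w=\mathbb E[Nf_w]$. Applying the identity to $f_w$ and to $x_jf_w$ gives
$$\nabla\Phi(w)+w\Phi(w)=-B_ww,\qquad B_w=\mathbb E[(xx^T-I)f_w]-i\,\mathbb E[(\tau w)x^Tf_w].\tag{11}$$
The variance bound for quadratic forms controls the first term of $B_w$, and Bessel's inequality controls the second. Thus $\|B_w\|_F\le CK(1+|w|)$. We now bound
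$$\zeta(e_*)=\sup_w\frac{|e_*^TB_ww|}{(1+|w|)^2}$$
for a uniformly random $e_*$.

Take the singular value expansion $N=\sum_js_j\epsilon_jU_j$. Here the matrices $U_j$ are orthonormal, the random variables $\epsilon_j$ are orthonormal, the $s_j$ decrease, and $\sum s_j^2\le K^2m$. Let $N_1$ consist of the first $k=\lceil m^{2/3}\rceil$ terms, and let $N_2=N-N_1$. Since $\mathbb E[N_1f_w]$ is an orthogonal projection of $B_w$,
$$|e_*^T\mathbb E[N_1f_w]w|\le\|B_w\|_F\,|w|\Big(\sum_{j\le k}|U_j^Te_*|^2\Big)^{1/2}.$$
The last sum has mean $k/m$.

For the remainder, $|e_*^T\mathbb E[N_2f_w]w|\le|w|\,\|\Sigma\|_F^{1/2}$, where $\Sigma=\mathbb E[N_2^Te_*e_*^TN_2]$. With $N_2'$ an independent copy of $N_2$, the fourth moments of the sphere give
$$\mathbb E_{e_*}\|\Sigma\|_F^2\le m^{-2}\,\mathbb E\big[\langle N_2,N_2'\rangle^2+2\|N_2N_2'^T\|_F^2\big]\le K^4\Big(\frac1k+\frac2m\Big).$$
Here we used $\sum_{j>k}s_j^4\le K^4m^2/k$ and $\mathbb EN_2^TN_2\preceq\mathbb EN^TN\preceq K^2I$. It follows that $\mathbb E\zeta\le CKm^{-1/6}$. By (11), $|B_ww|\le1+|w|$, so $\zeta$ is $1$-Lipschitz. Concentration on the sphere gives $\zeta\le Cm^{-1/7}$ outside a set of the stated measure.

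For a unit vector $e\perp e_*$, integrate the first identity in (11) along $e_*$. This gives
$$|\Phi(se_*+s'e)-e^{-s^2/2}\Phi(s'e)|\le\zeta\,(1+|(s,s')|)^3.$$
Convolve the two laws in the definition of $\Delta$ with $N(0,h^2I)$, where $h\le1$. This costs $Ch$ in $W_1$. By Fourier inversion, the smoothed densities differ by at most $C\zeta h^{-5}$. Integrating a $1$-Lipschitz function that vanishes at $0$, inside and outside the disc of radius $1/h$, gives $W_1\le C(\zeta h^{-8}+h)$. Take $h=\zeta^{1/9}$. Bounded fourth moments and Hölder's inequality then give $W_2\le CW_1^{1/3}\le C\zeta^{1/27}$. □

### 3.3 Error analysis

We pass from the population to the sample by uniform convergence of derivatives, as in [19]. Let $\hat\Sigma$ be the empirical second moment matrix of $(x,1)$.

**Lemma 8.** *For each fixed $C_1$ there is a $C$ such that, if $n\ge M^Cm$, the following hold with probability at least $1-1/M$:*

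- *the values, gradients and Hessians of $L_n$ and $L$ differ by at most $M^{-C_1}$ on $\Theta_{2R}$;*
- *$|L_n^0-L^0|\le M^{-C_1}$ and $\|\hat\Sigma\|_{\rm op}\le2$;*
- *$|\nabla L_n(\theta_*)|^2\lesssim m/n$.*

*Proof.* For a unit direction $\dot\theta$, the Hessian term of one example is a quadratic form in $(\dot u,\dot a,\dot b)$. Its coefficients are functions of $(u,a,b)$ whose size and Lipschitz constant are $\lesssim1$.

Clip $\dot u$ to $[-K,K]$, where $K\ge1$, and call the result $[\dot u]$. This changes the form by $\lesssim\dot u^2-[\dot u]^2$, which has mean at most $C/K^2$. The clipped form and $[\dot u]^2$ are $M^CK^2$-Lipschitz functions of $(u,\dot u,a,b,\dot a,\dot b)$. Each of these six arguments ranges over a class of Rademacher complexity $\lesssim\sqrt{m/n}$.

By vector contraction [18], the complexity of such a composition is at most $\sqrt2$ times the Lipschitz constant times the sum of the six complexities. Symmetrisation therefore gives
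$$\mathbb E\sup_{\Theta_{2R}}\|\nabla^2L_n-\nabla^2L\|_{\rm op}\lesssim K^2\sqrt{m/n}+K^{-2}+\mathbb E\|\hat\Sigma-I\|_{\rm op}.$$
For isotropic log-concave inputs, the last term is at most $\delta$ once $n\ge C\delta^{-C}m$ [25]. So the right side can be made smaller than any fixed power of $1/M$.

Since $\nabla L(\theta_*)=0$, we have $\mathbb E|\nabla L_n(\theta_*)|^2\lesssim m/n$. The variances of $L_n(\theta_*)$ and of the mean label are $\lesssim1/n$. Apply Markov's inequality to these bounds. Then integrate the Hessian bound along segments from $\theta_*$ to control gradients and values. □

Write $\operatorname{err}(\theta)=P(\mathbf 1\{w^Tx+\beta\ge0\}\ne y)$ for the error on the true label. The Bayes error is $\operatorname{err}(\theta_*)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $x$ be isotropic and log-concave, let (7) hold, and suppose that*
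$$\Delta(e_*)\le M^{-C},\qquad n\ge M^Cm,\qquad 1/M\le\eta\le\nu^2/C.$$
*With probability at least $1-1/M$, there is a point $\hat\theta$ with $L_n(\hat\theta)\ge\max_{\Theta_M}L_n$ such that:*

*(a) from every $\theta^0\in\Theta_M$ with $L_n(\theta^0)\ge L_n^0+1/M$, the iterates (1) satisfy*
$$\min\big\{|\theta^j-\hat\theta|,\ |\theta^j-\hat\theta^\dagger|\big\}\le M^C\exp(-j/M^C);$$

*(b) the weights, the flipping probabilities and the true labels are all learned:*
$$|\hat\theta-\theta_*|^2\le M^C\,\frac mn,\qquad \operatorname{err}(\hat\theta)-\operatorname{err}(\theta_*)\le M^C\,\frac mn .$$

*For Gaussian inputs, the condition on $\Delta$ holds for every $e_*$. For any isotropic log-concave inputs, once $m$ exceeds a fixed power of $M$, it holds for all but a fraction $2\exp(-m^{2/3}/C)$ of the directions $e_*$.*

*Proof.* The last paragraph follows from the definition of $\Delta$ and Lemma 7. For the rest, fix $R$ and $\mu$ from Lemmas 4 and 6. Next fix $\varepsilon\gtrsim1$ so that Lemma 5 gives distance at most $\mu/4$. Then take $\Delta$ and the deviations in Lemma 8 small relative to these choices, and work on the event of that lemma.

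We begin with the progress made in one step. As $\|\hat\Sigma\|_{\rm op}\le2$, we have $\|\nabla^2L_n\|_{\rm op}\le C\nu^{-2}\le1/\eta$ throughout $\Theta$. Put $d_j=|\theta^{j+1}-\theta^j|$, and define $\chi_n$ from $L_n$ as $\chi$ is defined from $L$. The optimality condition for the projection gives
$$L_n(\theta^{j+1})\ge L_n(\theta^j)+\frac{d_j^2}{2\eta},\qquad\chi_n(\theta^{j+1})\le\frac{2d_j}\eta.\tag{12}$$
Since $L_n\le0$ and $L_n(\theta^0)\ge-\log2$, it follows that $\sum_jd_j^2\le1$. By monotonicity and Lemma 8, every iterate in $\Theta_{2R}$ is informative, up to mirroring.

Next we show that the iterates stay in $\Theta_{2R}$. Let $R_j=|(w^j,\beta^j)|$, so that $R_0\le R$. If $R_j\le R$, then $R_{j+1}\le R+1$. If $R\le R_j\le2R$, Lemmas 4 and 8 make the empirical radial derivative negative, so $R_{j+1}^2\le R_j^2+d_j^2$. Summing from the last visit to $\Theta_R$, induction gives $R_j^2\le(R+1)^2+1\le4R^2$ for all $j$.

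Among the first $J$ steps, one has $d_j\le J^{-1/2}$. By (12), some index $j_0\lesssim1$ therefore has $\chi(\theta^{j_0})+\Delta\le\varepsilon$. After mirroring the whole trajectory if necessary, Lemma 5 gives $|\theta^{j_0}-\theta_*|\le\mu/4$.

On $\mathcal B$, the function $L_n$ is $\mu$-strongly concave. Let $\hat\theta$ be its maximiser there. Then
$$|\hat\theta-\theta_*|\le2|\nabla L_n(\theta_*)|/\mu\lesssim\sqrt{m/n},$$
which is at most $\mu/4$ by our choice of $n$. Thus $\hat\theta$ is a local maximiser on $\Theta$, and so a fixed point of (1).

The update map is $(1-\eta\mu)$-Lipschitz on $\mathcal B$. The points of $\Theta$ within $\mu/2$ of $\hat\theta$ lie in $\mathcal B$ and include $\theta^{j_0}$. From step $j_0$ onwards, the distance to $\hat\theta$ therefore shrinks by the factor $1-\eta\mu$ at each step. Before that it is $\lesssim1$. This proves (a).

By monotonicity, $\hat\theta$ has likelihood at least that of every start allowed in (a). These starts include $\theta_*$, by (7), and hence also the maximiser of $L_n$ on $\Theta_M$.

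It remains to bound the classification error. Let $\delta=|\hat\theta-\theta_*|$, which we may assume is at most $r/2$, and let $\hat u$ be the fitted score. Since $|2\sigma(v)-1|\le|v|/2$,
$$\operatorname{err}(\hat\theta)-\operatorname{err}(\theta_*)\le\tfrac12\,\mathbb E\big[|v|\,\mathbf 1\{|v|\le|\hat u-v|\}\big].$$
Define $z$ from $\hat\theta$ as in Section 3.2. Then $|\hat u-v|\le\delta(1+|t|+|z|)$ and $|t|\le(|v|+M)/r$. On the indicated event, therefore, $|v|\lesssim\delta(1+|z|)$. The joint density of $(v,z)$ is $\lesssim e^{-|z|/C}$. Integrating first in $v$ and then in $z$ bounds the expectation by $M^C\delta^2$, which proves (b). □

The order $m/n$ for the squared estimation error cannot be improved, even with clean labels and Gaussian inputs [11].

A suitable start requires no knowledge of the noise. Take $w=0$ and $(a,b)=(\nu,1-\nu)$, and choose $\beta$ so that $p(\beta)$ is the mean observed label. This point has likelihood $L_n^0$. Its gradient in $w$ is $c\,\omega(\beta)$ times the sample covariance of $x$ and $\tilde y$.

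To see that this gradient is large enough, note that (7) gives $\operatorname{Var}p_*\gtrsim1$, since relative entropy is bounded by the chi-squared divergence. Also,
$$(\mathbb Ep_*-\nu)(1-\nu-\mathbb Ep_*)\ge\operatorname{Var}p_*,\qquad w_*^T\operatorname{Cov}(x,\tilde y)=\operatorname{Cov}(v,p_*)\ge4\operatorname{Var}p_*.$$
For $n\ge M^Cm$, Chebyshev's inequality then shows that, with probability at least $1-1/M$, the required $\beta$ exists, $|\beta|\lesssim1$, and the gradient in $w$ has norm $\gtrsim1$. By (12), one step raises the likelihood by $\gtrsim1$. Theorem 2 applies from there, with $M$ replaced by a fixed power of $M$.

## 4 A Counterexample

When the flipping probabilities are known, expression (6) gives an ascent direction for every input distribution. When they are learned, no distribution-free statement is possible.

**Proposition 1.** *For $\nu<0.1$, there is a finitely supported distribution on $\mathbb R^2$ and a true model with Bayes error below $0.01$ for which $L$ has a strict, non-global local maximum with true-label error above $0.99$.*

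*Proof.* Take $\theta_*=((0,1),0,0.1,0.6)$ and $\theta=((1,0),0,0.4,0.9)$, so that $x=(u,v)$. The residual $p_*-p$ vanishes on the curve $\mathcal C=\{\sigma(v)=0.6+\sigma(u)\}$ and changes sign across it. On $\mathcal C$ we have $u<0<v$, and $v\to\infty$ as $u\uparrow\operatorname{logit}(0.4)$.

No direction $\dot\theta\ne0$ has $\dot p=0$ throughout $\mathcal C$. Indeed, the singularity of $v$ forces $\dot w_2=0$. The linear independence of the four terms in (5) then forces the other coordinates to vanish.

It follows that the vectors $\nabla_\theta p$ on $\mathcal C$ span $\mathbb R^5$. So some finitely supported law $P_1$ on $\mathcal C$ gives $\nabla L(\theta)=0$ and a negative definite Hessian $-\mathbb E[\nabla_\theta p\,\nabla_\theta p^T/V]$. We may take $P_1$ to put mass at least $0.999$ on a point with $\sigma(v)>0.999$.

It also follows that $0$ is interior to the convex hull of the vectors $(p_*-p)\nabla_\theta p/V$, as $x$ ranges over $\mathbb R^2$. Otherwise some $\dot\theta\neq0$ would satisfy $(p_*-p)\dot p\ge0$ everywhere, and $\dot p$ would vanish on $\mathcal C$. Hence some finitely supported law $P_2$, not concentrated on $\mathcal C$, also gives $\nabla L(\theta)=0$.

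Under $(1-\epsilon)P_1+\epsilon P_2$, with $\epsilon>0$ sufficiently close to zero, the gradient vanishes, the Hessian is negative definite, and the errors are as stated. The maximum is not global, because $p\ne p_*$ with positive probability. □

## 5 Conclusion and Future Work

We have shown that gradient ascent on the rLR likelihood learns the true classifier together with the unknown flipping probabilities. Three properties of the gradient are responsible. Its log-concave weighting aligns the classifier with the true direction. Its four remaining degrees of freedom match every sign change of the residual. Its radial component keeps the weights bounded.

The analysis assumes that the logistic model is correct, and we have not optimised the exponent of $M$. It remains open whether the exceptional directions in Theorem 2 can be removed for all log-concave inputs, and whether a similar result holds for three or more classes.
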